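# Unconditional convergence of PFASST with a diagonal Euler sweep and one coarse node for linear dissipative problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel full approximation scheme in space and time (PFASST) integrates many time-steps at once. Its convergence theory has so far covered limiting regimes and scalar test problems. We analyze two-level PFASST with Gauß-Radau nodes, a single diagonal implicit Euler sweep, one coarse node and compatible transfer operators. For every linear dissipative problem, including energy-conserving ones, the iteration satisfies an exact energy identity. It therefore converges for every step size, order and coarse space, and the error on $L$ time-steps is never amplified by more than $\mathcal O(\sqrt L)$ at fixed order. In contrast, the usual LU sweep with two or three nodes on both levels can amplify errors exponentially in $L$. We obtain contraction numbers independent of $L$ and of the fine mesh in two cases: symmetric diffusion problems with coarse mesh size $\mathcal O(\sqrt{\Delta t})$, and first-order Rusanov discretizations of constant-coefficient symmetric hyperbolic systems at fixed CFL number and coarsening factor. For self-adjoint problems our rate is asymptotically exact as the coarse space deteriorates. Uniform convergence extends to Lipschitz nonlinearities on bounded time intervals, provided the Lipschitz constant times the step size is small compared with the linear contraction gap.

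## 1. Introduction

Once spatial parallelization of an evolution problem saturates, further processors can only be used along the time axis. The Parareal method [1] does this by alternating a cheap serial propagator with an accurate parallel one. The parallel full approximation scheme in space and time (PFASST) of Emmett and Minion [2] replaces both propagators by single sweeps of spectral deferred corrections (SDC, see [3]) and coarsens the serial part in space. This makes an iteration very cheap. It also makes the analysis hard, since no fine time-step is solved exactly before the whole iteration has converged.

For Parareal and related methods there are sharp linear bounds [4, 5] and results for semilinear parabolic equations [6]. For diagonalization-based iterations, stability of the time-stepping scheme already implies convergence [7]. Much less is known for PFASST. Bolten, Moser and Speck wrote it as a multigrid method [8]. In [9] they proved convergence for CFL numbers $\mu\to0$ and, using the LU trick of Weiser [10] with at least as many sweeps as nodes, for $\mu\to\infty$. They left open the range between these limits, the speed of convergence there, and the behavior on growing time intervals.

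Later, Kremling and Speck treated multi-level SDC for small step sizes [11], and Gander, Lunet, Ruprecht and Speck derived error bounds for the scalar test equation [12]. Spatial coarsening is not captured by scalar problems, and for Parareal it obstructs contraction when diffusion is absent [13]. Recent practical work still reports that PFASST may become unstable when more steps are taken in parallel [14].

In this paper, we show that one configuration of PFASST has a convergence theory for all values of $\mu$. It uses $M$ Gauß-Radau nodes with one diagonal implicit Euler sweep on the fine level, a single node on the coarse level, and transfer operators satisfying a compatibility condition. We prove the following.

- For every linear dissipative problem, an explicit energy of the error never increases and the iteration converges. There is no condition on $\mu$, on $M$, on the number $L$ of time-steps or on the coarse space (Theorem 1).
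- If two constants $\delta$ and $\kappa$ of the spatial problem are finite, the iteration contracts at an explicit rate depending only on $\delta$, $\kappa$ and $M$ (Theorem 2). This covers diffusion as well as first-order upwind advection, both with spatial coarsening.
- For self-adjoint definite problems, the worst-case reduction after $k$ iterations is $e^{-k/\delta}$, up to an error of at most $3M^2/\sqrt\delta$ (Theorem 3).
- The stability statement is false for the LU trick with two or three nodes on both levels (Theorem 4).
- Uniform convergence carries over to the nonlinear algorithm, for Lipschitz perturbations on bounded time intervals and under a step size condition (Theorem 5).

The components of the algorithm are known. The sweep goes back to van der Houwen and Sommeijer [15] and was introduced to SDC by Speck [16]. Its action on polynomials is studied in [17]. Diagonal iterations were used across the steps in [18, 19] and within PFASST in [20]. The compatibility condition comes from nonsymmetric algebraic multigrid [21], and we use the classical link between Radau collocation and discontinuous Galerkin time-stepping [22, 23]. To our knowledge, the energy identity and its consequences are new.

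## 2. PFASST as a two-level method

We consider $u_t=Su$, $u(0)=u_0$, with $S\in\mathbb C^{N\times N}$. A source term would not change the error equations. We write $B=-\Delta t\,S$, which is $-\mu A$ in the notation of [9].

### 2.1. Collocation and sweeps

Each time-step is scaled to $[0,1]$. Let $0<\tau_1<\dots<\tau_M=1$ be the Gauß-Radau nodes. Their quadrature rule has positive weights and is exact up to degree $2M-2$. We identify $M$ nodal values in $\mathbb C^N$ with their interpolant in $\mathcal P$, the space of $\mathbb C^N$-valued polynomials of degree at most $M-1$. The collocation matrix $Q$ then acts by $(Q\varphi)_m=\int_0^{\tau_m}\varphi$.

With $\mathbf 1=(1,\dots,1)^T$, the collocation problem for an initial value $v$ is
$$(I+Q\otimes B)U=\mathbf 1\otimes v.$$
An SDC sweep is one step of the iteration preconditioned by $I+Q_\Delta\otimes B$, where $Q_\Delta$ is lower triangular.

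### 2.2. The composite problem and the iteration matrix

Let $\mathbf j=(0,\dots,0,1)^T$ and $\mathbf N=\mathbf 1\mathbf j^T$, and let $E\in\mathbb R^{L\times L}$ be the lower shift. Following [8, 9], the composite collocation matrix, the parallel fine preconditioner and the serial coarse preconditioner are
$$
\begin{aligned}
C&=I+I_L\otimes Q\otimes B-E\otimes\mathbf N\otimes I,\\
\hat P&=I+I_L\otimes Q_\Delta\otimes B,\\
\tilde P&=I+I_L\otimes\tilde Q_\Delta\otimes\tilde B-E\otimes\tilde{\mathbf N}\otimes I,
\end{aligned}
$$
where tildes mark coarse quantities. With interpolation $T_C^F$, restriction $T_F^C$ and $\nu$ smoothing steps, the iteration matrix of PFASST is
$$
T=(I-\hat P^{-1}C)^\nu\,(I-T_C^F\tilde P^{-1}T_F^C\,C).\tag{1}
$$

### 2.3. Assumptions and notation

Except in Section 5.2, we make three assumptions.

**(A1)** There is an inner product $\langle\cdot,\cdot\rangle$ on $\mathbb C^N$, with norm $|\cdot|$, such that $\operatorname{Re}\langle Bv,v\rangle\ge0$ for all $v$.

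**(A2)** The fine level uses $\nu=1$ and $Q_\Delta=\operatorname{diag}(\tau_1,\dots,\tau_M)$.

**(A3)** The coarse level has the single node $1$, so that $\tilde Q_\Delta=\tilde{\mathbf N}=1$. The transfer operators are $T_C^F=I_L\otimes\mathbf 1\otimes Z$ and $T_F^C=I_L\otimes\mathbf j^T\otimes R$. With the coarse space $V=\operatorname{range}Z$ of dimension $\tilde N$, they satisfy
$$RZ=I,\qquad \tilde B=RBZ,\qquad \ker R=(I+B)V^\perp .$$

Orthogonality and adjoints refer to $\langle\cdot,\cdot\rangle$. Let $\Pi$ be the orthogonal projection onto $V$, let $\Pi^\perp=I-\Pi$, and let $G=(I+B)^{-1}$. Since $I-G=BG$, we have
$$|v|^2=|Gv|^2+|(I-G)v|^2+2\operatorname{Re}\langle BGv,Gv\rangle,$$
so both $G$ and $I-G$ have norm at most one.

The last condition in (A3) is the compatibility condition of [21] for the matrix $I+B$. It does not restrict the coarse space.

**Lemma 1.** *Assume (A1). For every $Z$ of full column rank there is exactly one $R$ satisfying (A3). The matrix $I+\tilde B$ is invertible, and*
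$$R\rho=0\iff\Pi G\rho=0.\tag{2}$$

*Proof.* If $(I+B)w\in V$ with $w\in V^\perp$, then $0=\operatorname{Re}\langle(I+B)w,w\rangle\ge|w|^2$. Hence $V$ and $(I+B)V^\perp$ are complementary, which determines $R$. Relation (2) restates the kernel condition. If $(I+\tilde B)x=R(I+B)Zx=0$, then (2) gives $Zx=0$. ∎

The transfer operators are explicit in the following cases.

**(a)** Let $B$ be self-adjoint and positive semidefinite for an inner product $\langle\cdot,\cdot\rangle_0$. Choose $\langle u,v\rangle=\langle(I+B)u,v\rangle_0$. Then $ZR$ is the $\langle\cdot,\cdot\rangle_0$-orthogonal projection onto $V$. This is ordinary Galerkin coarsening, as used for finite elements in [24].

**(b)** If $V$ and $V^\perp$ are invariant under $B$, then $ZR=\Pi$. Examples are Fourier truncation for constant coefficients and $V=\mathbb C^N$.

**(c)** For general $B$ and the Euclidean inner product, choose any $W$ of full column rank and put $Z=(I+B)^*W$ and $R=(W^*Z)^{-1}W^*$. The matrix $W^*Z$ is invertible by (A1), and $(I+B)V^\perp=\ker W^*$. After multiplication by $W^*Z$, the coarse equations are sparse whenever $B$ and $W$ are local operators.

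For $\varphi,\psi\in\mathcal P$ we write $(\varphi,\psi)=\int_0^1\langle\varphi,\psi\rangle\,dt$, with norm $\|\cdot\|$. Integrals without limits are over $[0,1]$. Our analysis rests on the quantities
$$
J(\varphi)=\int t\,|\varphi'(t)|^2dt,\qquad
\mathcal E(\varphi)=J(\varphi)+|\Pi^\perp\varphi(1)|^2,\qquad
\|e\|_{\mathcal E}^2=\sum_{l=1}^L\mathcal E(e_l).
$$
The seminorm $\|\cdot\|_{\mathcal E}$ on $\mathcal P^L$ vanishes exactly on the range of $T_C^F$. We denote by $\|T\|_{\mathcal E}$ the smallest constant $c$ with $\|Te\|_{\mathcal E}\le c\|e\|_{\mathcal E}$ for all $e$. We also set $|e|_\infty=\max_{l,m}|e_l(\tau_m)|$.

The orthonormal Legendre polynomial $\phi_n$ on $[0,1]$ satisfies $\phi_n(1)^2=2n+1$ and, by symmetry, $J(\phi_n)=\frac12\int(\phi_n')^2=(2n+1)n(n+1)$. Summing over $n<M$ and applying the Cauchy-Schwarz inequality gives
$$
J(\varphi)\le\tfrac12M^2(M^2-1)\|\varphi\|^2\le(M^2-1)^2\|\varphi\|^2,\qquad \mathcal E(\varphi)\le M^4\|\varphi\|^2.\tag{3}
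$$
Conversely, $\varphi(t)=\varphi(1)-\int_t^1\varphi'$ yields
$$
|\varphi(t)|^2\le\bigl(1+\log\tfrac1t\bigr)\bigl(J(\varphi)+|\varphi(1)|^2\bigr),\qquad
\|\varphi\|^2\le2\bigl(J(\varphi)+|\varphi(1)|^2\bigr).\tag{4}
$$

## 3. The energy identity

We treat the smoother and the coarse-grid correction separately and then combine them. Throughout, $e$ is the error before an iteration, $q$ the error after the coarse-grid correction, and $p$ the error after the sweep.

### 3.1. The smoother

Consider one time-step with incoming error $v\in\mathbb C^N$. We allow a forcing term $f\in\mathcal P$, which is zero until Section 6. With $d=p-q$, the sweep reads
$$
p(\tau_m)+B\Bigl(\tau_md(\tau_m)+\int_0^{\tau_m}q\Bigr)=v+\int_0^{\tau_m}f,\qquad m=1,\dots,M.\tag{5}
$$
The bracket equals $\int_0^{\tau_m}z$ for the polynomial
$$z=q+(td)'=p+td'\in\mathcal P .$$
We will use $z$ as a test function. Define the dissipation of the sweep by
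$$
\mathcal D=J(d)+|p(0)-v|^2+2\operatorname{Re}(Bz,z)\ \ge0 .
$$

**Lemma 2.** *Equation (5) implies*
$$
(p'+Bz-f,\varphi)+\langle p(0)-v,\varphi(0)\rangle=0\qquad\text{for all }\varphi\in\mathcal P,\tag{6}
$$
*and*
$$
J(p)+|p(1)|^2+\mathcal D=J(q)+|v|^2+2\operatorname{Re}(f,z).\tag{7}
$$

*Proof.* The polynomial $s(t)=p(t)-v+\int_0^t(Bz-f)$ has degree at most $M$ and vanishes at all nodes. Thus $\langle s,\varphi'\rangle$ has degree at most $2M-2$ and vanishes at the nodes, so $(s,\varphi')=0$. Since $s(1)=0$, integration by parts gives $(s',\varphi)=-\langle s(0),\varphi(0)\rangle$. This is (6).

Now take $\varphi=z$, note that $z(0)=p(0)$, and insert
$$
\begin{aligned}
2\operatorname{Re}(p',p)&=|p(1)|^2-|p(0)|^2,\\
2\operatorname{Re}(p',td')&=J(p)-J(q)+J(d),\\
2\operatorname{Re}\langle p(0)-v,p(0)\rangle&=|p(0)|^2-|v|^2+|p(0)-v|^2 .
\end{aligned}
$$
This gives (7). ∎

### 3.2. The coarse-grid correction

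Put $y_l=q_l(1)$ and $y_0=0$. The sweep on step $l$ has the incoming error $v=y_{l-1}$. The coarse-grid correction can change these values considerably, so (7) alone does not prove stability. We need to know that the sweep preserves their coarse components.

**Lemma 3.** *Under (A1)–(A3), for every $l$,*
$$
J(q_l)=J(e_l),\qquad \Pi^\perp y_l=\Pi^\perp e_l(1),\qquad \Pi p_l(1)=\Pi y_l .
$$

*Proof.* The correction $q_l-e_l$ is constant in $t$ and lies in $V$. This proves the first two statements.

From $\mathbf j^T\mathbf 1=\mathbf j^TQ\mathbf 1=\mathbf j^T\mathbf N\mathbf 1=1$ we obtain $\tilde P=T_F^CCT_C^F$, and hence $T_F^CCq=0$. In other words, $R\rho_l=0$ for the residual at the last node,
$$\rho_l=y_l-y_{l-1}+B\int q_l .$$
Equation (5) with $m=M$ can be written as
$$
p_l(1)-y_l=G\Bigl(\int f_l-\rho_l\Bigr).\tag{8}
$$
Here $f_l=0$, so the third statement follows from (2). ∎

### 3.3. PFASST

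By Lemma 3 and Pythagoras' theorem,
$$|p_l(1)|^2=|\Pi^\perp p_l(1)|^2+|y_l|^2-|\Pi^\perp e_l(1)|^2.$$
Inserting this into (7) gives a balance for each time-step:
$$
\mathcal E(p_l)+|y_l|^2+\mathcal D_l=\mathcal E(e_l)+|y_{l-1}|^2.\tag{9}
$$
This leads to our main result.

**Theorem 1.** *Assume (A1)–(A3). The following holds for all $\Delta t>0$, all $L,M,N$ and every coarse space.*

1. *For every error $e$,*
$$\|Te\|_{\mathcal E}^2+\sum_{l=1}^L\mathcal D_l+|y_L|^2=\|e\|_{\mathcal E}^2.\tag{10}$$
*In particular, $\|T\|_{\mathcal E}\le1$.*

2. *With $c_M=M^2(1+\log(1/\tau_1))^{1/2}$, we have for all $k\ge1$*
$$|T^ke|_\infty\le c_M\sqrt L\,\|T^{k-1}\|_{\mathcal E}\,|e|_\infty\le c_M\sqrt L\,|e|_\infty.\tag{11}$$

3. *The spectral radius of $T$ is smaller than one.*

*Proof.* Summing (9) over all steps gives (10).

Summing only over the first $l-1$ steps gives $|y_{l-1}|^2\le\sum_{i<l}\mathcal E(e_i)$. By (7) and Lemma 3,
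$$J(p_l)+|p_l(1)|^2\le J(e_l)+|y_{l-1}|^2\le\|e\|_{\mathcal E}^2 .$$
With (4) this shows $|Te|_\infty\le(1+\log(1/\tau_1))^{1/2}\|e\|_{\mathcal E}$. Exactness of the quadrature rule gives $\|e_l\|\le|e|_\infty$, so $\|e\|_{\mathcal E}\le M^2\sqrt L\,|e|_\infty$ by (3). Applying the first of these bounds to $T^{k-1}e$ proves (11).

Finally, suppose that $Te=\lambda e$ with $e\ne0$ and $|\lambda|\ge1$. Then all $\mathcal D_l$ vanish by (10). Let $l$ be the first index with $e_l\ne0$. The coarse-grid correction is block lower triangular, so $y_{l-1}=0$. From $\mathcal D_l=0$ we get $p_l(0)=0$ and $z_l=p_l$. Then (6) gives $p_l'+Bp_l=0$, so $p_l=0$. This contradicts $p_l=\lambda e_l$. ∎

The matrix $B$ need not be normal, invertible or bounded uniformly in the mesh. In particular, the theorem covers centered discretizations of advection.

**Remark 1.** Dissipativity alone cannot give a rate independent of $L$. If $B=0$ and $V\ne\mathbb C^N$, an iteration merely shifts a piecewise constant error with values in $V^\perp$ by one step. Thus $\|T^k\|_{\mathcal E}=1$ for $k<L$. This is the obstruction found in [9, 13].

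## 4. The speed of convergence

A rate follows from (10) as soon as the dissipation controls the energy. We first reduce this to two spatial inequalities and then verify them for parabolic and hyperbolic problems.

### 4.1. A general estimate

Let $\delta,\kappa\in[0,\infty]$ be the smallest constants such that
$$
|\Pi^\perp v|^2\le\delta\operatorname{Re}\langle Bv,v\rangle,\qquad
|(I-G)v|^2\le\kappa\operatorname{Re}\langle Bv,v\rangle\qquad\text{for all }v.\tag{12}
$$
The first inequality is a weak approximation property, as in algebraic multigrid [25]: slowly decaying components must lie close to the coarse space. The second requires oscillations to be accompanied by some damping. If both constants are finite, we set
$$
K=\Bigl(\sqrt{\delta/2}+M^2\sqrt{2+\kappa}\Bigr)^2\ \ge2 .
$$

**Lemma 4.** *Assume (A1) and $\delta,\kappa<\infty$. Then (5) implies*
$$
J(p)^{1/2}\le M^2(1+\kappa/2)^{1/2}\mathcal D^{1/2}+\|f\|,\qquad
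\mathcal E(p)^{1/2}\le(K\mathcal D)^{1/2}+2\|f\| .
$$

*Proof.* We split $p$ into the non-stiff part $Gp$ and the stiff part $(I-G)p$.

For the first, test (6) with $\varphi=tG^*Gp'$, which lies in $\mathcal P$ and vanishes at zero. Since $GB=I-G$ and $\|tGp'\|\le J(Gp)^{1/2}$, we obtain
$$J(Gp)^{1/2}\le\|(I-G)z\|+\|f\| .$$
For the second, $p=z-td'$ and (3) give
$$J((I-G)p)^{1/2}\le(M^2-1)\bigl(\|(I-G)z\|+J(d)^{1/2}\bigr).$$
Adding these and using (12) with the Cauchy-Schwarz inequality, we find
$$
\begin{aligned}
s:=J(p)^{1/2}+J(d)^{1/2}&\le M^2\bigl(\|(I-G)z\|+J(d)^{1/2}\bigr)+\|f\|\\
&\le M^2(1+\kappa/2)^{1/2}\mathcal D^{1/2}+\|f\| .
\end{aligned}
$$
This proves the first claim.

Next, $p(1)=\int(tp)'=\int z+\int t(p'-d')$. Since $|\int t\varphi'|^2\le J(\varphi)/2$, it follows from (12) that
$$|\Pi^\perp p(1)|\le\|\Pi^\perp z\|+s/\sqrt2\le(\delta\mathcal D/2)^{1/2}+s/\sqrt2 .$$
Therefore $\mathcal E(p)^{1/2}\le(\delta\mathcal D/2)^{1/2}+\sqrt{3/2}\,s$, which implies the second claim. ∎

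**Theorem 2.** *Assume (A1)–(A3) and $\delta,\kappa<\infty$. Then, for every $L$,*
$$
\|T\|_{\mathcal E}^2\le\frac K{K+1}.
$$
*Consequently, for $0<\varepsilon<1$ we have $|T^ke|_\infty\le\varepsilon|e|_\infty$ as soon as $k\ge1+2(K+1)\log(c_M\sqrt L/\varepsilon)$.*

*Proof.* Lemma 4 with $f=0$ gives $\sum_l\mathcal D_l\ge\|Te\|_{\mathcal E}^2/K$. Insert this into (10), and then use (11). ∎

### 4.2. Diffusion

Consider $u_t=\nabla\cdot(a\nabla u)$ on a bounded Lipschitz polyhedron in $\mathbb R^n$ with homogeneous Dirichlet conditions. Let $a$ be symmetric, bounded and uniformly positive definite. We use conforming linear finite elements on nested meshes, with a shape-regular coarse mesh of size $H$. The transfer operators are those of case (a), where $\langle\cdot,\cdot\rangle_0$ is the $L^2$ inner product.

**Corollary 1.** *In this setting, Theorem 2 holds with $K\le c\,(M^4+H^2/\Delta t)$. The constant $c$ depends only on the domain, the bounds for $a$ and the shape regularity.*

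*Proof.* Since $B$ is self-adjoint, $\kappa\le\sup_{\lambda\ge0}\lambda/(1+\lambda)^2=1/4$. For $v\in H_0^1$, the Scott-Zhang interpolant $w\in V$ satisfies
$$\|v-w\|_{L^2}+H\|\nabla(v-w)\|_{L^2}\le cH\|\nabla v\|_{L^2},$$
see [26]. Hence, for $v$ in the fine space,
$$|\Pi^\perp v|^2\le|v-w|^2\le c\,(1+H^2/\Delta t)\langle Bv,v\rangle_0 .$$
As $\langle Bv,v\rangle_0\le\langle Bv,v\rangle$, we get $\delta\le c\,(1+H^2/\Delta t)$. ∎

The coarse mesh thus only has to resolve the diffusion length $\sqrt{\Delta t}$, however small the fine mesh size is.

**Remark 2.** This gives a performance estimate. Fix $M$, neglect communication and assume spatial solvers of linear cost. With one processor per step, an iteration takes time $\mathcal O(N+L\tilde N)$, whereas serial integration takes at least of order $LN$. If $H^2=\mathcal O(\Delta t)$ and $L\tilde N=\mathcal O(N)$, the speedup is at least of order $L/\log(L/\varepsilon)$.

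### 4.3. Advection and waves

Consider $u_t+\sum_{j=1}^nA_j\partial_ju=0$ with constant Hermitian matrices satisfying $\|A_j\|\le c_0$, on a uniform periodic grid. This includes advection, linear acoustics and Maxwell's equations. Let $\mu=c_0\Delta t/\Delta x$, and let $X_j$ be the shift by one cell in direction $j$. The first-order Rusanov scheme is
$$
B=\mu\sum_{j=1}^n(I-Y_j),\qquad Y_j=\tfrac12(I-A_j/c_0)X_j+\tfrac12(I+A_j/c_0)X_j^{-1}.
$$
For scalar advection in one dimension with speed $c_0$, this is the upwind scheme. We use the transfer operators of case (c), where $W$ is piecewise constant interpolation on blocks of $r^n$ cells.

**Corollary 2.** *In this setting,*
$$\kappa\le2n\mu,\qquad\sqrt\delta\le\frac{(1+2n\mu)\,r}{\sqrt{2\mu}}+\sqrt{2n\mu}.$$
*For fixed $n,\mu,r$ and $M$, PFASST therefore contracts at a rate independent of $L$ and $\Delta x$.*

*Proof.* In an eigenbasis of $A_j$, the matrix $Y_j$ is a convex combination of two shifts in each component. Thus $B=n\mu(I-Y)$ with $\|Y\|\le1$. From $|v-Yv|^2\le2\operatorname{Re}\langle v-Yv,v\rangle$, and the same inequality for $Y^*$, we get
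$$\|B\|\le2n\mu,\qquad\max\{|Bv|^2,|B^*v|^2\}\le2n\mu\operatorname{Re}\langle Bv,v\rangle .$$
Since $|(I-G)v|\le|Bv|$, this bounds $\kappa$.

Let $\bar v$ be the blockwise average of $v$. The smallest nonzero eigenvalue of the graph Laplacian of a block is $4\sin^2(\pi/(2r))\ge4/r^2$. Therefore
$$|v-\bar v|^2\le\frac{r^2}4\sum_j|X_jv-v|^2=\frac{r^2}{2\mu}\operatorname{Re}\langle Bv,v\rangle .$$
As $(I+B^*)\bar v\in V$, we conclude with
$$|\Pi^\perp v|\le|v-(I+B^*)\bar v|\le(1+2n\mu)|v-\bar v|+|B^*v| .\qquad∎$$

## 5. Large numbers of time-steps

We now keep $B$ fixed and let the time interval grow. We show that the dependence on $\delta$ in Theorem 2 is exact to leading order, and that the choice of configuration matters for Theorem 1.

### 5.1. The exact rate for self-adjoint problems

**Theorem 3.** *Assume (A1)–(A3), let $B$ be self-adjoint and positive definite, and let $V\ne\mathbb C^N$. Then, for all $k\ge0$,*
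$$
\Bigl|\,\sup_L\|T^k\|_{\mathcal E}-e^{-k/\delta}\Bigr|\le\frac{3M^2}{\sqrt\delta}.
$$

*Proof.* Both terms lie in $[0,1]$, so we may assume $\delta\ge1$.

*Upper bound.* Since $\kappa\le1/4$, we have $2K+2\le(\sqrt\delta+3M^2)^2$. Theorem 2 gives
$$\|T^k\|_{\mathcal E}\le\exp\bigl(-k/(\sqrt\delta+3M^2)^2\bigr).$$
The derivative of $e^{-k/x}$ with respect to $\log x$ is at most $1/e$. The right-hand side therefore exceeds $e^{-k/\delta}$ by at most $(2/e)\,3M^2/\sqrt\delta$.

*Lower bound.* Let $\lambda>0$ be the minimum of $\langle(I-G)v,v\rangle/|\Pi^\perp v|^2$ over $v\notin V$. Since $I-G\le B$, we have $\lambda\le1/\delta$. A normalized minimizer satisfies
$$(I-G)v=\lambda w,\qquad w=\Pi^\perp v,\qquad|w|=1 .$$
Start with $e_l^0\equiv w$ on every step, so that $\|e^0\|_{\mathcal E}^2=L$. Let $e^k=T^ke^0$ and
$$a_k=\frac1L\operatorname{Re}\sum_l\langle e_l^k(1),w\rangle .$$
Then $a_0=1$ and $a_k\le\|T^k\|_{\mathcal E}$.

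For one iteration, put $m_l=\int te_l'=y_l-\int q_l$. Equation (8) becomes $p_l(1)=Gy_{l-1}+(I-G)m_l$. By Lemma 3, $y_l-e_l(1)\in V$ and $p_l(1)-y_l\in V^\perp$. Using $v=Gv+\lambda w$, we obtain
$$
\langle p_l(1)-e_l(1),w\rangle=\langle p_l(1)-y_l,v\rangle=\langle y_{l-1}-y_l,Gv\rangle+\lambda\langle m_l-e_l(1),w\rangle .
$$
Summation over $l$ gives
$$
a_{k+1}\ge(1-\lambda)a_k-\lambda s_k-\frac{|v|\,|y_L^k|}L,\qquad s_k^2=\frac1{2L}\sum_lJ(e_l^k).
$$
Summing (10) over all iterations shows that the total dissipation and $\sum_k|y_L^k|^2$ are both at most $L$. With $s_0=0$ and the first estimate of Lemma 4, this gives $\sum_ks_k^2\le\frac9{16}M^4$.

We solve the recurrence and apply the Cauchy-Schwarz inequality with $\sum_i(1-\lambda)^{2i}\le1/\lambda$:
$$
a_k\ge(1-\lambda)^k-\tfrac34M^2\sqrt\lambda-\frac{|v|}{\sqrt{\lambda L}} .
$$
Now let $L\to\infty$. The claim follows from $\lambda\le1/\delta$ and $(1-1/\delta)^k\ge e^{-k/\delta}-1/(2\delta)$. ∎

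For $\delta\gg M^4$, a fixed reduction $\varepsilon$ thus takes asymptotically $\delta\log(1/\varepsilon)$ iterations in the worst case.

Let $\lambda_1\le\lambda_2\le\dots$ be the eigenvalues of $B$. The span of the first $\tilde N+1$ eigenvectors meets $V^\perp$ nontrivially, so $\delta\ge1/\lambda_{\tilde N+1}$ for every coarse space. For the heat equation on quasi-uniform meshes, $\lambda_j$ is of order $\Delta t\,j^{2/n}$. A uniform rate therefore needs $\tilde N\gtrsim\Delta t^{-n/2}$ whenever $V\ne\mathbb C^N$, which matches Corollary 1. This also agrees with the slowdown reported in [9] when $\Delta t$ is reduced on fixed meshes.

### 5.2. The LU trick

We now take the same nodes and the same sweep on both levels, as in the experiments of [9]. We consider the oscillator $N=1$, $B=i\omega$, with identity transfer operators. The relevant quantity is the last row sum
$$\gamma=\mathbf j^TQ_\Delta\mathbf 1 .$$
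For the LU trick, $Q=Q_\Delta U$ with $U$ unit upper triangular. The last row of $Q_\Delta$ is $(3/4,\,2/5)$ for $M=2$ and approximately $(0.3764,\,0.6378,\,0.2)$ for $M=3$. Hence $\gamma=1.15$ and $\gamma\approx1.214$, respectively.

**Theorem 4.** *In this setting, let $Q_\Delta$ be real and lower triangular with $\gamma\ne1$, and fix any $\nu\ge1$. For every sufficiently small $\omega>0$, the matrix (1) satisfies*
$$
\limsup_{L\to\infty}\Bigl(\sup_k\|T^k\|_2\Bigr)^{1/L}>1 .
$$

*Proof.* We use generating functions, as in [12]. The matrix $T^k$ is block lower triangular Toeplitz. Its blocks are the Taylor coefficients of $\hat T(\zeta)^k$, where
$$
\hat T(\zeta)=\Bigl[(I+i\omega Q_\Delta)^{-1}\bigl(\zeta\mathbf N+i\omega(Q_\Delta-Q)\bigr)\Bigr]^\nu(I-\zeta\mathbf N+i\omega Q_\Delta)^{-1}\,i\omega(Q_\Delta-Q).
$$
Put $s=|\gamma-1|/2-i\gamma$ and $\zeta_\omega=1-\omega s$. Then $|\zeta_\omega|<1$ for small $\omega$, and
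$$I-\zeta_\omega\mathbf N+i\omega Q_\Delta=(I-\mathbf N)+\omega(s\mathbf N+iQ_\Delta).$$
The matrix $\mathbf N$ is a projection of rank one with $\mathbf N(s\mathbf N+iQ_\Delta)\mathbf N=(s+i\gamma)\mathbf N$. Block inversion with respect to its range and kernel gives
$$\omega(I-\zeta_\omega\mathbf N+i\omega Q_\Delta)^{-1}\to\frac{\mathbf N}{s+i\gamma}\qquad(\omega\to0).$$
Hence $\hat T(\zeta_\omega)\to2i\,\mathbf N(Q_\Delta-Q)/|\gamma-1|$. This limit has rank one and a trace of modulus $2$. So $\hat T(\zeta_\omega)$ has spectral radius greater than one for small $\omega$.

Suppose the claim failed for such an $\omega$. Then for every $\theta>1$, the $l$-th Taylor coefficient of $\hat T^k$ would be bounded by $c_\theta\theta^l$, uniformly in $k$. Choosing $\theta<1/|\zeta_\omega|$ would bound $\hat T(\zeta_\omega)^k$ uniformly in $k$, a contradiction. ∎

For the same oscillator, Theorem 1 bounds the amplification under (A2) and (A3) by $c_M\sqrt L$.

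## 6. Semilinear problems

Finally, consider $u_t=Su+g(u)$ in $\mathbb C^N$ or $\mathbb R^N$. Put $F(u)=-Bu+\Delta t\,g(u)$ and $\tilde F(x)=RF(Zx)$. For a polynomial $u_l$, let $F(u_l)\in\mathcal P$ interpolate the nodal values. The composite collocation problem is
$$u_l(\tau_m)=u_{l-1}(1)+\int_0^{\tau_m}F(u_l),$$
where $u_0(1)$ stands for the initial value.

With $x_l=Ru_l(1)$ and $\xi_0=0$, the coarse equation of the full approximation scheme reads
$$
\xi_l-\xi_{l-1}-\tilde F(x_l+\xi_l)+\tilde F(x_l)=R\Bigl(u_{l-1}(1)+\int F(u_l)-u_l(1)\Bigr).\tag{13}
$$
The corrected iterate is $\hat u_l=u_l+Z\xi_l$. The new iterate $u^+$ is defined by the sweep
$$
u_l^+(\tau_m)-\tau_mF(u_l^+(\tau_m))=\hat u_{l-1}(1)-\tau_mF(\hat u_l(\tau_m))+\int_0^{\tau_m}F(\hat u_l).\tag{14}
$$

We assume that the collocation problem has a solution $u^*$ and that (13) and (14) are solved exactly. We further assume, for all $v,w,l,m$,
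$$
|g(u_l^*(\tau_m)+v)-g(u_l^*(\tau_m))|\le\ell|v|,\qquad|G(g(v)-g(w))|\le\ell|v-w|.\tag{15}
$$
If $g$ has Lipschitz constant $\ell$ in $|\cdot|$, then (15) holds. For $\ell\Delta t<1$, Banach's fixed point theorem and (2) then also give unique solvability of (13) and (14).

**Theorem 5.** *Assume in addition (A1)–(A3) and $\delta,\kappa<\infty$. There are constants $c,c'>0$, depending only on $M$, with the following property. If $\ell\Delta t\le c'/K$, then for every initial guess and all $k\ge1$ the errors $e^k=u^k-u^*$ satisfy*
$$
\max_l\|e_l^k\|^2\le c\,\exp(c\,\ell L\Delta t)\Bigl(\frac{2K}{2K+1}\Bigr)^k\sum_l\|e_l^0\|^2 .
$$

*Proof.* Let $\eta=\ell\Delta t$ and $n_l=\|e_l\|+\|q_l\|+\|p_l\|$. All constants depend only on $M$, and we take $\eta$ small enough in terms of $M$.

*The perturbed balance.* Let $\Gamma(e_l)\in\mathcal P$ interpolate $\Delta t\,(g(u_l^*+e_l)-g(u_l^*))$ at the nodes, so that $\|\Gamma(e_l)\|\le\eta\|e_l\|$. The error equation of (14) is (5) with
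$$f_l=\Gamma(q_l)+\bigl(t(\Gamma(p_l)-\Gamma(q_l))\bigr)',\qquad\|f_l\|\le c\eta n_l .$$
The first two statements of Lemma 3 still hold. Equation (13) says that $R(\rho_l-\sigma_l)=0$, where
$$\sigma_l=\Delta t\bigl(g(Zx_l+Z\xi_l)-g(Zx_l)\bigr)+\int\Gamma(e_l).$$
Since $Z\xi_l=q_l-e_l$, relations (2), (8) and (15) give
$$
|\Pi(p_l(1)-y_l)|=\Bigl|\Pi G\Bigl(\int f_l-\sigma_l\Bigr)\Bigr|\le c\eta n_l.\tag{16}
$$
By (7) and (16), the balance (9) holds up to a term of size $c\eta n_l^2$. Lemma 4 gives $K\mathcal D_l\ge\mathcal E(p_l)-4\|f_l\|\,\mathcal E(p_l)^{1/2}$. Together,
$$
(1+1/K)\,\mathcal E(p_l)+|y_l|^2\le\mathcal E(e_l)+|y_{l-1}|^2+c\eta n_l^2.\tag{17}
$$

*Absorbing the perturbation.* Put
$$s_l=\mathcal E(e_l)+|\Pi e_l(1)|^2+\mathcal E(p_l)+|y_l|^2 .$$
For small $\eta$, estimates (4) and (16) imply $n_l^2\le cs_l$ and
$$
|\Pi p_l(1)|^2\le2|y_l|^2+c\eta^2s_l\le2|y_l|^2+s_l/4.\tag{18}
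$$
Choose $b=b(M)\ge1$ such that the last term in (17) is at most $\beta s_l/2$, where $\beta=b\eta$. Define $\mathcal E_\beta(\varphi)=\mathcal E(\varphi)+\beta|\Pi\varphi(1)|^2$. Adding $2\beta$ times (18) to (17) gives
$$
(1+1/K-\beta)\,\mathcal E_\beta(p_l)+(1-5\beta)|y_l|^2\le(1+\beta)\,\mathcal E_\beta(e_l)+|y_{l-1}|^2 .
$$

*Summation.* Choose $c'$ such that $\beta\le1/(5K)$. Put $\theta=1-5\beta\ge1/2$ and $\Phi(e)=\sum_l\theta^{l-1}\mathcal E_\beta(e_l)$. After multiplication by $\theta^{l-1}$, the terms with $y_l$ telescope. The full and the partial sums give
$$
\Phi(p)\le\frac{1+\beta}{1+1/K-\beta}\,\Phi(e)\le\frac{2K}{2K+1}\,\Phi(e),\qquad\theta^l|y_l|^2\le2\Phi(e).
$$
By (4), (18) and $\eta^2\le\beta$,
$$\|p_l\|^2\le c\bigl(\mathcal E(p_l)+|y_l|^2+\mathcal E_\beta(e_l)\bigr)\le c\,\theta^{-L}\Phi(e).$$
The theorem follows from $\theta^{-L}\le\exp(10\beta L)$ and $\Phi(e^0)\le c\sum_l\|e_l^0\|^2$. ∎

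**Remark 3.** Condition (15) covers real reaction-diffusion equations in case (a). Let $S$ be the periodic finite difference Laplacian in $n$ dimensions, and let $g$ act pointwise with bounded first and second derivatives.

The second inequality follows from $|Gv|\le|v|_0\le|v|$, where $|\cdot|_0$ is the Euclidean norm. For the first, a difference quotient $D$ of $g(u^*+v)-g(u^*)$ is bounded pointwise by $\|g'\|_\infty|Dv|+\|g''\|_\infty|Du^*||v|$. Hence one may take
$$\ell=\|g'\|_\infty+\|g''\|_\infty\sqrt{n\Delta t}\,\max|Du^*| .$$

## 7. Summary and discussion

We have analyzed two-level PFASST with a diagonal Euler sweep, one coarse node and compatible transfer operators. Two facts carry the analysis. The sweep satisfies an exact balance for the weighted energy $\int t|\varphi'|^2$, and it preserves the coarse components of the end values produced by the coarse-grid correction.

For linear dissipative problems this gives stability and convergence at every CFL number and every order. Under the spatial inequalities (12), it gives a rate that is uniform on arbitrarily long time intervals. For self-adjoint problems, this rate is exact to leading order as $\delta\to\infty$. For this configuration and these classes of problems, the questions on intermediate CFL numbers and growing time intervals raised in [9] are thereby answered.

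The results have clear limits.

- The diagonal Euler sweep is not the fastest one. Its stiff-limit spectral radius is $1-1/M$, see [17], and our iteration bound contains a factor $M^4$.
- We do not prove convergence of the LU trick between the two limits. Theorem 4 only shows that the stability bound (11) fails for it with two or three nodes on both levels.
- The uniform rate for hyperbolic systems relies on first-order numerical viscosity. For energy-conserving discretizations we prove stability and convergence, but no rate independent of $L$.
- We treat two levels with exact spatial solves, and we report no numerical experiments.

A natural next question is whether a sweep with a nilpotent stiff limit can satisfy a balance like (7). Such a sweep would be a candidate for combining the speed of the LU trick with the stability proved here.
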